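# Hardness of Ordering a Cell Row by Adjacent Swaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kahng, Tucker and Zelikovsky place a row of ordered cells optimally, and improve the order with a heuristic that swaps adjacent cells. We prove a limit on what the second step can guarantee. Finding *any* order that no adjacent swap improves is PLS-complete, whatever the number of free sites. This holds (i) for cells of equal width and nets of at most six pins, and (ii) for cells of four fixed widths, pins at cell centers, and weighted nets of at most ten pins. The netlists are dense, and either the width or the net weights are large binary numbers. In both cases there are $n$-cell rows on which every sequence of improving swaps from a given start needs $2^{\Omega(n)}$ steps to finish. In contrast, a greedy rule solves the problem for a full row in which both the widths and the pin offsets are equal.

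## 1 Introduction

Detailed placement of a standard-cell row involves two decisions: the order of the cells, and their positions given that order. Kahng, Tucker and Zelikovsky [5] solve the second exactly in polynomial time (see also [1]). The first, their *Cell Ordering Problem*, is NP-hard, and they treat it with a Swapping Heuristic that exchanges adjacent cells. Reordering a few consecutive cells has since become a standard step in detailed placement [2, 10].

The heuristic of [5] judges a pair by precomputed cost curves and never retries a rejected pair. It does not promise that its output is locally optimal for the true wirelength. That promise would seem a modest improvement, since the exact algorithms of [5] evaluate any swap quickly. We show that it is as hard to obtain as a local optimum of any problem in PLS, the class of polynomial local search problems [4].

The closest earlier results concern richer moves. Schäffer and Yannakakis [13] prove PLS-completeness for Max-Cut under vertex flips, and for graph partitioning under exchanges of arbitrary pairs. Krentel [7] proves it for $k$-opt tours with a large constant $k$. Exponentially long improving sequences are known for cuts [8, 9], tours [3] and multiprocessor schedules [12]. We know of no such result for adjacent swaps in linear placement. We borrow two standard devices from [4, 7, 13]: widely separated weight scales, and a second copy of the encoded solution.

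Adjacent swaps present a particular obstacle. In a packed row, the gain of a swap depends only on the two cells and the *set* of cells to their left. Swaps of disjoint pairs therefore never interact, and information travels only when cells do. Our construction moves it with triples of cells that take turns going to the end of the row.

We obtain three results.

- Finding an order that no adjacent swap improves is PLS-complete on each of three restricted classes of instances, defined in Section 2. All have bounded net size and binary-coded numbers. The hardness extends to every neighborhood that contains the adjacent swaps.
- On the same classes, descent by true wirelength can need $2^{\Omega(n)}$ swaps however the swaps are chosen. This bound is unconditional.
- In a row without free sites, equal widths together with equal pin offsets make the problem polynomial. By the first result, neither condition suffices alone unless all of PLS is solvable in polynomial time.

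Section 2 states the problem. Section 3 shows which functions of the order can be expressed as wirelength, and Section 4 builds the function we need. Sections 5, 6 and 7 prove the three results, and Section 8 discusses their limits.

## 2 Notation and Problem Statement

A row begins at $x=0$ and holds $n$ movable cells. Cell $u$ has integer width $w_u$, and the row has at least $\sum_u w_u$ sites. A pin is either fixed at an integer coordinate or lies on a cell $u$ at an integer offset in $[0,w_u]$. The *wirelength* is the sum of the horizontal spans of the nets. Nets may carry positive integer weights, as in footnote 6 of [5]. Numbers are written in binary.

- For a left-to-right order $\pi$, $cost(\pi)$ is the least wirelength of a nonoverlapping placement with that order. It is computable in polynomial time [5].
- $S(u)$ is the set of cells to the left of $u$, and $w(S)$ is the total width of a set $S$.
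- A *swap* exchanges two consecutive cells of the order. It is *improving* if it strictly lowers $cost$.
- An order is *swap-optimal* if it has no improving swap. A *descent* is a sequence of improving swaps that ends in such an order.
- $[P]$ is 1 if the statement $P$ holds and 0 otherwise. A *polynomial in $S$* is a multilinear polynomial with integer coefficients in the variables $[z\in S]$.

**The Swap-Optimal Ordering Problem.** Given the row, cells and nets, find a swap-optimal order.

We consider three classes of instances.

| Class | Cell widths | Movable pins | Net weights | Pins per net |
|---|---|---|---|---|
| (A) | all equal | any offset | all 1 | at most 6 |
| (B) | all 1 | on cell edges | arbitrary | at most 6 |
| (C) | 2, 4, 6 or 8 | at cell centers | arbitrary | at most 10 |

Our reductions start from Max-Cut. Given integer edge weights $\omega_{ij}$ on vertices $1,\dots,v$, with $\omega_{ii}=0$, let
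$$cut(x)=\sum_{i<j}\omega_{ij}(x_i-x_j)^2,\qquad x\in\{0,1\}^v .$$
A *flip* changes one $x_i$, and is improving if it strictly raises $cut$. A cut with no improving flip is *locally optimal*. We use three known facts.

- **(F1)** Finding a locally optimal cut is PLS-complete [13].
- **(F2)** Given a starting cut, it is PSPACE-hard to find a locally optimal cut reachable from it by improving flips [11, 13].
- **(F3)** There are graphs and starting cuts from which every sequence of improving flips to a locally optimal cut has length $2^{\Omega(v)}$ ([8]; see also [9]).

## 3 Prescribing the Cost of a Cell

Consider functions of the order that have the form
$$\Phi(\pi)=\sum_u c_u(S(u)).$$
An instance *realizes* $\Phi$ if $cost(\pi)=a\Phi(\pi)+b$ for all $\pi$, where $a>0$ and $b$ are constants.

Every net we build has a fixed pin at $0$ and no pin to the left of $0$. Its span is then nondecreasing in each cell position. Hence packing the cells against the left end is optimal for every order and every number of free sites, and we need only consider packed placements.

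**Lemma 1** *If every $c_u$ is a polynomial of degree at most 4, then instances of classes (A) and (B) realizing $\Phi$ can be built in polynomial time.*

**Proof.** A monomial of $c_u$ equals $[u\text{ is rightmost in }T]$, where $T$ consists of $u$ and the cells of the monomial. Thus
$$\Phi=\sum_{1\le |T|\le5}\ \sum_{u\in T}\beta_{T,u}\,[u\text{ is rightmost in }T]$$
with integer coefficients. Adding one number to all $\beta_{T,u}$ changes $\Phi$ by a constant, so assume $1\le\beta_{T,u}\le M$. Let $r(T)$ be the number of cells to the left of the rightmost cell of $T$. Since $T$ ranges over all sets of one to five cells, $\sum_T r(T)$ does not depend on the order.

For (A), give every cell width $M$. For each $T$, create a net with a fixed pin at 0 and a pin at offset $\beta_{T,u}$ on each $u\in T$. If $u$ is rightmost in $T$, this net has span $M\,r(T)+\beta_{T,u}$. Summing over $T$ gives $\Phi$ plus a constant.

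For (B), create for each $T$ and each $u\in T$ a net of weight $\beta_{T,u}$. It joins 0, the right edge of $u$, and the left edges of the other cells of $T$. Add a net of weight $6M-\sum_{u\in T}\beta_{T,u}$ joining 0 and the left edges of all cells of $T$. If $u$ is rightmost in $T$, these nets together cost $6M\,r(T)+\beta_{T,u}$. Again the total is $\Phi$ plus a constant. □

When pins are at cell centers, differences in width can take the place of offsets.

**Lemma 2** *Let the cells be split into groups $j=1,\dots,4$. Suppose we are given polynomials $G_j^-,G_j^+$ of degree at most 5 such that*
$$c_u(S)=G_j^-(S)+G_j^+(S\cup\{u\})$$
*whenever $u$ is in group $j$ and $u\notin S$. Then an instance of class (C) realizing $\Phi$ can be built in polynomial time.*

**Proof.** Give group $j$ width $2j$, and let $\Lambda\le 8n$ be the total width. Let $m_u$ be the center of $u$, which is an integer, and put $m_T=\max_{u\in T}m_u$. For $t=0,\dots,\Lambda-1$ define
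$$S_t=\{u: m_u\le t\},\qquad \xi_t=t-w(S_t).$$

As $[t,t+1]$ runs over the left half of $u$, we have $S_t=S(u)$, and $\xi_t$ runs through $0,\dots,w_u/2-1$. Over the right half, $S_t=S(u)\cup\{u\}$, and $\xi_t$ runs through $-w_u/2,\dots,-1$. Therefore
$$\Phi=\sum_t\sum_{j=1}^4\Big(\big([\xi_t=j-1]-[\xi_t=j]\big)G_j^-(S_t)+\big([\xi_t=-j]-[\xi_t=-j-1]\big)G_j^+(S_t)\Big).$$

Since $-4\le\xi_t\le3$, for fixed $t$ the integer $w(S_t)/2$ lies among four consecutive values. By interpolation, each bracket is a cubic in $w(S_t)/2$ whose coefficients have denominators dividing 6. So $6\Phi$ is a sum over $t$ of polynomials in $S_t$ of degree at most 8. The monomial of a nonempty set $T$ equals $[m_T\le t]$. Collecting terms gives
$$6\Phi=\text{const}+\sum_{1\le|T|\le8}\varphi_T(m_T),\tag{1}$$
where each $\varphi_T$ is an integer-valued function on $\{0,\dots,\Lambda\}$.

We now make every $\varphi_T$ convex and nondecreasing. Every packed placement satisfies
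$$\sum_{(u_1,\dots,u_8)}w_{u_1}\cdots w_{u_8}\,m_{\{u_1,\dots,u_8\}}^2-\sum_u\Big((m_u+\tfrac{w_u}2)^8-(m_u-\tfrac{w_u}2)^8\Big)m_u^2=0,\tag{2}$$
$$\sum_u w_um_u^2=\frac{\Lambda^3}{3}-\sum_u\frac{w_u^3}{12}.\tag{3}$$
The tuples in (2) may repeat cells, and the identity follows by grouping them according to their rightmost cell. Identity (3) follows by integrating $x^2$ over each cell.

Add a large multiple of the left side of (2) to (1). Every $\varphi_T$ with $|T|\ge2$ gains a large positive multiple of $m_T^2$, and becomes convex and nondecreasing. Then add a large multiple of the left side of (3), which does the same for $|T|=1$ and changes the total by a constant. Multipliers of polynomial bit length suffice.

Finally, a convex nondecreasing integer function of $m\in\{0,\dots,\Lambda\}$ equals a constant plus $\sum_t\alpha_t\max(t,m)$, with integers $\alpha_t\ge0$. Here $\alpha_0$ is its first difference at 0, and the other $\alpha_t$ are its second differences. The term $\alpha_t\max(t,m_T)$ is the cost of a net of weight $\alpha_t$ joining the centers of $T$ to fixed pins at $0$ and $t$. □

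## 4 The Rotor Construction

Fix a Max-Cut instance and set
$$n=6v+1,\qquad \Gamma=v+\sum_{i<j}|\omega_{ij}|,\qquad H=50\Gamma,\qquad K=9\Gamma n .$$

One cell $W$ is the *wall*. It divides the other cells into a left side and a right side. Each vertex $i$ has two triples of cells, called *rotors*:

- a *main rotor* $A_{i,0},A_{i,1},A_{i,2}$, whose home is the left side;
- a *copy rotor* $B_{i,0},B_{i,1},B_{i,2}$, whose home is the right side.

The second subscript is the cell's *index*, taken modulo 3. Cells of one rotor are *siblings*. If $u$ has index $a$, then $u^+$ and $u^-$ are its siblings of index $a+1$ and $a-1$. A rotor cell is *home* or *away* according to its side.

Our function $\Phi$ has two parts. The dominant part depends only on the sides of the cells, and decides which cells may cross the wall. The smaller part arranges each side so that a suitable cell stands next to the wall.

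**The energy.** The *state* of a rotor is the set of indices of its away cells. Each state has a *bit* and a *height* $h$.

| state | $\{0\}$ | $\{0,1\}$ | $\{1\}$ | $\{1,2\}$ | $\{2\}$ | $\{2,0\}$ | $\emptyset$ | $\{0,1,2\}$ |
|---|---|---|---|---|---|---|---|---|
| bit | 0 | 1 | 1 | 0 | 0 | 0 | 0 | 0 |
| height | 0 | 1 | 0 | 3 | 2 | 1 | $H$ | $H$ |

The last two states are *illegal*. The first six form a cycle, and a *forward step* moves one place to the right in it, with $\{2,0\}$ followed by $\{0\}$. Two forward steps change the bit, and they raise the height by 1 or 3. The other four lower the height by 1.

Let $x_i$ and $y_i$ be the bits of the main rotor $A_i$ and the copy rotor $B_i$. Let $\tau_i$ be the number of pairs of away cells in $A_i$. The *energy* is
$$E=\sum_i h(B_i)+4\sum_i(x_i-y_i)^2+5\sum_i h(A_i)-20\,cut(x)+H\sum_{i<j}\tau_i\tau_j.\tag{4}$$

A swap involving $W$ is a *crossing*. It adds or removes one index in one state. Other swaps leave $E$ unchanged.

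Any crossing out of an illegal state lowers $E$. Indeed, a height term falls by at least $H-3$, the second and fourth terms of (4) together rise by at most $4+20\Gamma$, and the last term does not rise.

**The keys.** A cell $z$ is *behind* $u$ if it is on the same side and farther from the wall. Write $b_u(z)=[z\text{ is behind }u]$, and let $d(u)$ be the number of cells behind $u$. We say that $u$ *leads* if $u^+$ is behind $u$.

For a home cell $u$, define
$$g(u)=\begin{cases}
1&\text{if $u$ has index }0,\\
\sum_j\omega_{ij}\,\big(1-2b_u(B_{j,1})\big)&\text{if }u=A_{i,1},\\
\sum_j\omega_{ij}\,\big(2b_u(B_{j,1})-1\big)&\text{if }u=A_{i,2},\\
2b_u(A_{i,1})-1&\text{if }u=B_{i,1},\\
1-2b_u(A_{i,1})&\text{if }u=B_{i,2}.
\end{cases}$$
Note that $|g(u)|\le\Gamma$. The *urge* of a leading home cell is $g(u)+2\Gamma\, b_u(u^-)$. Its sign is the cell's estimate, made from what lies behind it, of whether crossing would lower $E$.

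A cell $u$ belonging to vertex $i$ has the following *key*.

| | $u$ does not lead | $u$ leads |
|---|---|---|
| $u$ is home | $-i$ | $\Gamma+\text{urge}$ |
| $u$ is away | $-Ki$ | $K$ |

Home keys lie in $[-\Gamma,4\Gamma]$, and leading cells have nonnegative keys. Define
$$\Phi=Kn^3E-\sum_{u\ne W}key(u)\,d(u).\tag{5}$$
The sum in (5) has absolute value at most $Kvn^2<Kn^3/2$. Since $E$ is an integer,
$$\text{a swap that changes }E\text{ changes }\Phi\text{ in the same direction.}\tag{6}$$

Informally, large keys move toward the wall. A cell that crosses from home moves behind the home cells of the other side, which can then read its rotor's bit. It stays there until its successor arrives and passes it. It then leads, and returns.

**Lemma 3** *In each of the classes (A), (B) and (C), an instance realizing (5) can be built in polynomial time.*

**Proof.** Take $c_W=Kn^3E$, and $c_u=-key(u)\,d(u)$ for $u\neq W$.

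As polynomials in $S(W)$, heights have degree at most 3 and each $\tau_i$ has degree 2. A bit also has degree 2, since it is 1 exactly when index 1 is away and index 2 is home. So $E$ has degree at most 4.

Now let $u\ne W$. For $z\ne u,W$, the value $b_u(z)$ is $[z\in S(u)]$ if $u$ is on the left, and $1-[z\in S(u)]$ if $u$ is on the right. On either side, $d(u)$ thus has degree 1 and $key(u)$ has degree at most 2. Selecting the side uses the single variable $[W\in S(u)]$. Hence $c_u$ has degree at most 4, and Lemma 1 gives (A) and (B).

For (C), use the four groups
$$\{A_{i,0},B_{i,1}\}_{i\le v},\qquad \{A_{i,1},B_{i,0}\}_{i\le v},\qquad \{A_{i,2},B_{i,2}\}_{i\le v},\qquad\{W\}.$$
For the last group take $G^-=c_W$ and $G^+=0$.

For any other group, let $\kappa_z(S)$ be the polynomial giving $key(z)$ when $S(z)=S$. By the definition of the keys, it involves no cell of the group of $z$. Put $G(S)=\sum_z[z\in S]\,\kappa_z(S)$, summed over the group. Then for $u\notin S$ in the group,
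$$G(S\cup\{u\})-G(S)=\kappa_u(S).$$
Define
$$\big(D^-(S),D^+(S)\big)=\begin{cases}(|S|,\ |S|-1)&\text{if }W\notin S,\\ (n-1-|S|,\ n-|S|)&\text{if }W\in S.\end{cases}$$
Then $d(u)=D^-(S(u))=D^+(S(u)\cup\{u\})$. So $G^-=D^-G$ and $G^+=-D^+G$ express $c_u$ in the form required by Lemma 2. Once $[W\in S]$ is fixed they have degree at most 4, so their degree is at most 5. □

## 5 Hardness of Swap-Optimal Ordering

Throughout this section the order is swap-optimal for $\Phi$. We assume nothing about how it was found.

**Lemma 4** *(i) On each side, keys are nondecreasing toward the wall. (ii) If a rotor has at least two cells on one side, the one nearest the wall leads.*

**Proof.** (i) Let $z$ be immediately behind $u$, and suppose $key(z)>key(u)$. Swapping them affects only their own two terms of (5). There are three cases.

*The cells are siblings.* If $z$ does not lead, it has the least key available to its rotor on that side, a contradiction. If $z$ leads, then $u$ has both siblings behind it, while $z$ has only one. If they are away, both keys are $K$. If they are home, the urge of $u$ is at least $\Gamma$ and that of $z$ is at most $\Gamma$. Both possibilities contradict $key(z)>key(u)$.

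*The cells are not siblings, and both are home or both are away.* Then both are main cells or both are copy cells, so neither key depends on the other cell. The swap changes $\Phi$ by $key(u)-key(z)<0$, a contradiction.

*One cell is home and one is away.* Either $z$ is away with key $K$, or $u$ is away with key at most $-K$. The swap preserves the away cell's key and lowers its term by at least $K$. The home cell's term changes by at most $8\Gamma n<K$. So the swap is improving, a contradiction.

(ii) This is immediate for three cells. Two cells can be written as $u,u^+$, and the claim fails only if $u$ is behind $u^+$. In that case neither leads. They share a negative key that no other cell on their side has, so by (i) they are adjacent. After swapping them, the cell in the outer place has the same key as before. The cell in the inner place, where $d\ge1$, now leads and has a larger key. This lowers $\Phi$, a contradiction. □

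**Lemma 5** *The bits $x$ of the main rotors form a locally optimal cut.*

**Proof.** By (6), neither neighbor of the wall can lower $E$ by crossing.

*Step 1: every rotor has at most one away cell.* Otherwise, by Lemma 4(ii), some away cell leads. Its key $K$ is the largest possible. By Lemma 4(i), the cell $u$ next to the wall on that side is also a leading away cell. If $u$ has index $a$, its rotor is in state $\{0,1,2\}$ or $\{a,a+1\}$. In the first case, the crossing of $u$ is out of an illegal state. In the second, it lowers the height, keeps the bit, and does not raise the last term of (4). Either way $E$ falls, a contradiction.

*Step 2: home cells read the bits correctly.* By Step 1, every away cell has key at most $-K$, and so lies behind all home cells on its side. Also, a rotor now has bit 1 exactly when its cell of index 1 is away. Hence $b_u(A_{i,1})=x_i$ for every home copy cell $u$, and $b_u(B_{j,1})=y_j$ for every home main cell $u$.

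Call a rotor's home cell nearest the wall its *front cell*. It leads, by Lemma 4(ii). In state $\emptyset$ its urge is at least $\Gamma$. In state $\{a\}$ it has index $a+1$, its urge equals $g$, and its crossing would be the forward step.

If any front cell on a side has positive urge, its key exceeds $\Gamma$. By Lemma 4(i), the cell next to the wall on that side is then also a front cell with positive urge.

*Step 3: $y=x$.* The front cell of $B_i$ has positive urge in exactly three situations: the state is $\emptyset$; the state is $\{2\}$; or the state is $\{0\}$ or $\{1\}$ and $y_i\ne x_i$. In each, its crossing would lower $E$. The first is a crossing out of an illegal state, the second changes $E$ by $-1$, and the third changes it by at most $3-4$. By Step 2, none of these situations occurs for any $i$. Thus $y=x$.

*Step 4: no flip improves $x$.* Since $y=x$, when $A_i$ is in state $\{0\}$ or $\{1\}$ the urge of its front cell is exactly the gain in $cut(x)$ from flipping $x_i$. So the urge is positive in exactly three situations: the state is $\emptyset$; the state is $\{2\}$; or the state is $\{0\}$ or $\{1\}$ and the flip gains at least 1.

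All $\tau_j$ are zero, so the last term of (4) stays zero after one crossing. The crossing again lowers $E$ in the first situation. It changes $E$ by $-5$ in the second, and by at most $15+4-20$ in the third. By Step 2, none of these situations occurs. Every main rotor is therefore in state $\{0\}$ or $\{1\}$, and no flip is improving. □

**Theorem 1** *The Swap-Optimal Ordering Problem is PLS-complete on each of the classes (A), (B) and (C), for any number of free sites.*

**Proof.** An order has $n-1$ neighbors and $cost$ is computable in polynomial time, so the problem is in PLS. Lemma 3 maps a graph to an instance of the class, with any desired number of free sites. Lemma 5 maps each swap-optimal order of that instance to a locally optimal cut. Both maps take polynomial time, and (F1) completes the proof. □

An order that is locally optimal for a larger neighborhood is also swap-optimal. The same instances therefore give PLS-hardness for reordering windows of two or more cells, for moving one cell to any place in the order, for exchanging arbitrary pairs, and for any combination of these.

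## 6 Exponentially Long Descents

We next show that swaps cannot shortcut the flips they simulate. For a cut $x^0$, let $\pi(x^0)$ be any order in which both rotors of each vertex $i$ are in state $\{x_i^0\}$.

**Lemma 6** *Along any sequence of improving swaps from $\pi(x^0)$, every change of $x$ is an improving flip.*

**Proof.** Initially $E=-20\,cut(x^0)\le20\Gamma$, and by (6) it never rises. An illegal state, or two main rotors with two away cells each, would give $E\ge H-20\Gamma=30\Gamma$. So all rotors stay on the six-state cycle, and the last term of (4) stays zero. In particular, while one main rotor has two away cells, no other main rotor changes state.

The bit $x_i$ changes only in the steps $\{0\}\to\{0,1\}$ and $\{1\}\to\{1,2\}$ of $A_i$, and in their reversals. In either forward step, the first three terms of (4) together rise by between $5-4=1$ and $15+4=19$. Since $E$ does not rise, $cut(x)$ strictly increases.

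It remains to exclude the reversals. A main rotor cannot enter $\{0,1\}$ from $\{1\}$, or $\{1,2\}$ from $\{2\}$, because either step raises $E$ by 5. So it enters these states only by an improving flip, and $x$ is unchanged while it remains there. A reversal would undo that flip and raise $E$ by at least $20-19$. □

**Theorem 2** *In each of the classes (A), (B) and (C), and for any number of free sites, the following hold.*

1. *For infinitely many $n$, there are an $n$-cell instance and a starting order from which every descent has length $2^{\Omega(n)}$.*
2. *Given an instance and a starting order, it is PSPACE-hard to find the final order of some descent.*

**Proof.** By Lemmas 5 and 6, a descent from $\pi(x^0)$ yields a sequence of improving flips from $x^0$ to a locally optimal cut, with at most one flip per swap. Since $n=6v+1$, part 1 follows from (F3). The final order determines the final cut, so part 2 follows from (F2). □

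Theorem 2 concerns swaps judged by true wirelength. It does not bound the running time of the Swapping Heuristic as written in [5], which uses a different test. Theorem 1 applies to every method of choosing the order.

## 7 Equal Widths and Equal Pin Offsets

Classes (A) and (B) have equal widths but unequal pin offsets. Class (C) has centered pins but unequal widths. For a full row with neither kind of variation, a constructive rule in the style of Kang [6] already gives a swap-optimal order.

Suppose there are no free sites, every cell has width $w$, and every movable pin has offset $o$. The pins of the $j$-th cell then lie at $q_j=(j-1)w+o$. Let $\ell_j(S)$ be the total weighted length of the net spans inside $[q_j,q_{j+1}]$ when the set $S$ fills the first $j$ places. This is well defined, because $S$ determines which pins lie on each side of any interior point of that interval.

```
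Greedy Ordering Algorithm
1. S ← ∅
2. For j = 1, ..., n−1
     choose u ∉ S minimizing ℓ_j(S ∪ {u})
     put u in place j and add it to S
3. Put the remaining cell in place n
```

**Theorem 3** *For a row with no free sites, equal widths and equal pin offsets, the Greedy Ordering Algorithm finds a swap-optimal order in polynomial time. Net sizes, weights and fixed pins may be arbitrary.*

**Proof.** Let $S_j$ be the set of the first $j$ cells. The wire outside $[q_1,q_n]$ does not depend on the order, so
$$cost=\text{const}+\sum_{j=1}^{n-1}\ell_j(S_j).$$
Swapping places $j$ and $j+1$ changes only $S_j$. It replaces $S_j$ by another of the sets considered in iteration $j$, so it cannot lower the cost. The algorithm evaluates $O(n^2)$ values $\ell_j$, each in time linear in the number of pins. □

## 8 Conclusions and Future Directions

For a given order, the algorithms of [5] reach the global optimum. For the choice of order, no polynomial-time method can guarantee even optimality under one adjacent swap, unless every problem in PLS is solvable in polynomial time. Descent with exact swap evaluation can take exponential time regardless of that assumption.

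Large numbers are necessary for these results. Each improving swap saves at least one unit of wirelength, so descents are short when both weights and coordinates are polynomially bounded. Each of our classes uses only one kind of large number: coordinates in (A), and weights in (B) and (C).

Our netlists are much denser than industrial ones, so the theorems limit worst-case guarantees and do not predict typical running times. We leave open the complexity for two-pin nets, for a bounded number of pins per cell, and for centered pins with only two or three cell widths.
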